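# A short proof of the consistency of bootstrap bandwidth selection from a contaminated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorems of Delaigle and Gijbels for bootstrap bandwidth selection in deconvolution. The error of the bootstrap estimate of the mean integrated squared error (MISE) is bounded, for all bandwidths at once, in terms of a Sobolev norm of the error of the pilot estimator. We need a target density with a square integrable second derivative, symmetric kernels with compactly supported Fourier transforms, a main kernel of second order, and one of the four original bandwidth conditions. The bootstrap MISE is then ratio consistent in $L^2$, uniformly in the bandwidth. Consistency of the selected bandwidth requires in addition that the minimum of the MISE be well separated. The original proof also makes an assumption of this kind, although the original statement does not list it. We verify separation for the usual error distributions, and show by an example that it cannot be omitted.

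*Key words and phrases:* bandwidth selection, characteristic function, deconvolution, smoothed bootstrap, uniform consistency.

## 1 Introduction

When a random variable is observed with additive noise of known distribution, its density can be estimated by the deconvolving kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). The bandwidth $h_n$ that minimizes the MISE depends on the unknown density. For error free data, the smoothed bootstrap has long been used to estimate it. See Faraway and Jhun (1990), Jones, Marron and Park (1991), Hall, Marron and Park (1992) and Cao (1993).

Delaigle and Gijbels (2001, 2004) extended the method to contaminated data. Their three theorems concern the bootstrap MISE at a deterministic bandwidth, the bootstrap MISE at the selected bandwidth $h_n^*$, and the convergence $h_n^*/h_n\to1$. We write DG for the 2001 discussion paper. All numbering and comments refer to that text, which we have not compared with the journal version. DG write the bootstrap squared bias as a double sum over the sample, and bound its mean, variance and covariance terms by Taylor expansions of order up to seven.

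Our proof avoids these computations. The MISE and its bootstrap version are the same quadratic functional, evaluated at the true and at the pilot characteristic function. The Cauchy–Schwarz inequality bounds their difference by a deterministic function of $h$ times a random variable that does not depend on $h$. The former is at most a constant multiple of the MISE, and the latter tends to zero. The conclusion is therefore uniform in $h$ and applies directly to random bandwidths.

The ingredients are classical. The Fourier form of the MISE goes back to Watson and Leadbetter (1963); for deconvolution it appears in Wand (1998) and in DG. Chiu (1991) selects bandwidths in the frequency domain, and Hjort and Ushakov (1999) bound the MISE by characteristic function inequalities in place of Taylor expansions. Marron (1992) and DG (Section 3.2) point out that the pilot matters asymptotically through its second derivative. The last step is the standard argument for a well separated minimum (van der Vaart, 1998, Theorem 5.7). Our contribution is to combine these into one bound that replaces the moment calculations of DG.

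One hypothesis needs comment. The proof of Theorem 3 in DG supposes that the minimum of the MISE is unique and remains strict in the limit, but the statement of the theorem omits this. We show that the statement is false without some such hypothesis. We prove it under the supposition of DG, and also under a separation condition that is necessary in the sense of Proposition 2 below.

Section 2 fixes the notation and Section 3 states the results. The proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the three theorems. The rest of the Appendix concerns only the separation condition.

## 2 The estimator and its bootstrap bandwidth

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where $X$ and $Z$ are independent, $X$ has density $f_X$, and the characteristic function $\varphi_Z$ is known and has no zeros. The error free case $Z=0$ is allowed. We write $\varphi_K(t)=\int e^{itx}K(x)\,dx$, $\mu_2(K)=\int x^2K(x)\,dx$, $R(f)=\int f^2$ and $\widehat\varphi_{Y,n}(t)=n^{-1}\sum_je^{itY_j}$.

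The deconvolving estimator with a symmetric kernel $K$ and bandwidth $h$ has Fourier transform $\varphi_K(ht)\widehat\varphi_{Y,n}(t)/\varphi_Z(t)$. The ratio $\widehat\varphi_{Y,n}/\varphi_Z$ has mean $\varphi_X$ and variance $n^{-1}(|\varphi_Z|^{-2}-|\varphi_X|^2)$. Plancherel's theorem therefore gives $\mathrm{MISE}(h)=M_{\varphi_X}(h)$, where

$$
M_u(h)=\frac1{2\pi}\int\{1-\varphi_K(ht)\}^2|u(t)|^2\,dt+\frac1{2\pi n}\int\varphi_K^2(ht)\{|\varphi_Z(t)|^{-2}-|u(t)|^2\}\,dt. \tag{2.1}
$$

For $u=\varphi_X$ we denote the two terms by $\mathrm{ISB}(h)$ and $n^{-1}V(h)$. Both integrands are then nonnegative, and neither $\mathrm{ISB}$ nor $V$ depends on $n$.

The bootstrap replaces $f_X$ by a pilot estimator with kernel $L$ and deterministic bandwidth $g=g_n$. This gives

$$
\mathrm{MISE}^*(h)=M_{\widehat\varphi}(h),\qquad \widehat\varphi(t)=\varphi_L(gt)\,\widehat\varphi_{Y,n}(t)/\varphi_Z(t),
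$$

which is formula (3.2) of DG. Let $h_n$ minimize $\mathrm{MISE}$ over $(0,\infty)$. As in DG, fix $0<A_1<1<A_2$ and let $h_n^*$ minimize $\mathrm{MISE}^*$ over $H_n=[A_1h_n,A_2h_n]$. If there are several minimizers, any measurable choice may be used.

## 3 Consistency of the bootstrap bandwidth

Put $I_j(L,g)=\int|t|^j\varphi_L^2(t)|\varphi_Z(t/g)|^{-2}\,dt$. We work under the following assumptions.

**Condition W:**

(W1) $\int(1+t^4)|\varphi_X(t)|^2\,dt<\infty$;

(W2) $K$ and $L$ are real, symmetric and integrable with integral one, $\varphi_K$ and $\varphi_L$ have compact support, $\int x^2|K(x)|\,dx<\infty$ and $\mu_2(K)\ne0$;

(W3) $g\to0$ and $I_4(L,g)=o(ng^5)$.

For comparison, DG assume throughout that $K$ is of second order and that $g\to0$, and they impose three sets of conditions.

- Their Condition A requires $f_X$ to be square integrable with four bounded derivatives, and $f_X''$ and $f_X'''$ to be integrable.
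- Their Condition B requires $K$ and $L$ to be symmetric, bounded and continuous, with integral one and compactly supported Fourier transforms, and $\int x^{12}|K|+\int x^2|L|<\infty$.
- Their Condition C is the following list, in which $L^Z$ has Fourier transform $\varphi_L(t)/\varphi_Z(t/g)$:
  - (C1) $I_j(L,g)\int|L^Z*L^Z|=o(n^2g^{j+2})$ for $j=0,\dots,8$;
  - (C2) $\int|L*L^Z|=o(\sqrt n)$;
  - (C3) $I_0(K,h)/h\to\infty$ and $I_0(K,h)=o(nh)$;
  - (C4) $I_4(L,g)=o(ng^5)$.

These assumptions imply Condition W. Indeed, a bounded integrable $f_X''$ is square integrable, which gives (W1), and (W2) and (W3) are immediate. We make no use of (C1)–(C3).

### 3.1 Consistency results

Define

$$
r_n(h)=\min(h^4,1)+n^{-1},\qquad D_n=\sup_{h>0}\frac{|\mathrm{MISE}^*(h)-\mathrm{MISE}(h)|}{r_n(h)}.
$$

**Theorem 1.** *Under Condition W, we have $\mathrm E D_n^2\to0$ and*

$$
\sup_{h>0}\left|\frac{\mathrm{MISE}^*(h)}{\mathrm{MISE}(h)}-1\right|\xrightarrow{L^2}0 .
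$$

*In particular, for every deterministic sequence $h\to0$,*

$$
\begin{aligned}
\mathrm E[\mathrm{MISE}^*(h)]-\mathrm{MISE}(h)&=o(h^4+n^{-1})=o(\mathrm{MISE}(h)),\\
\mathrm{Var}[\mathrm{MISE}^*(h)]&=o(h^8+n^{-2})=o(\mathrm{MISE}^2(h)).
\end{aligned}
$$

**Theorem 2.** *Under Condition W, $h_n$ exists for large $n$ and tends to zero, and*

$$
\frac{\mathrm{MISE}^*(h_n^*)}{\mathrm{MISE}(h_n^*)}\xrightarrow{P}1,\qquad
\frac{\mathrm{MISE}^*(h_n)}{\mathrm{MISE}(h_n)}\xrightarrow{P}1,\qquad
\frac{\mathrm{MISE}(h_n^*)}{\mathrm{MISE}(h_n)}\xrightarrow{P}1 .
$$

These two results contain Theorems 1 and 2 of DG. To pass from the risk to the bandwidth, we must exclude distant bandwidths that are almost as good as $h_n$.

**Condition S.** For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$,

$$
\mathrm{MISE}(h)-\mathrm{MISE}(h_n)\ge\delta(h_n^4+n^{-1})\quad\text{whenever } h\in H_n \text{ and } |h/h_n-1|\ge\varepsilon .
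$$

The supposition made in DG, just after their display (A.18), is that for some $\delta_2>0$ and all $n$,

$$
\mathrm{MISE}(h_n^*)\ge(1+\delta_2)\,\mathrm{MISE}(h_n)\quad\text{whenever } h_n^*\ne h_n. \tag{3.1}
$$

**Theorem 3.** *Under Condition W, together with either Condition S or (3.1),*

$$
h_n^*/h_n\xrightarrow{P}1 .
$$

**Remark 1.** A more natural reading of (3.1) is that, for each $\varepsilon>0$, the ratio $\mathrm{MISE}(h)/\mathrm{MISE}(h_n)$ stays bounded away from one for $h\in H_n$ with $|h/h_n-1|\ge\varepsilon$. By Lemma A.3 this implies Condition S, so Theorem 3 covers both readings.

### 3.2 Verifying Condition S

In the usual situations Theorem 3 needs nothing beyond Condition W.

**Proposition 1.** *Under (W1) and (W2), Condition S holds in each of the following cases:*

*(i) $v\mapsto\varphi_K^2(\sqrt v)$ is convex on $[0,\infty)$;*

*(ii) $|\varphi_Z(t)|\sim d|t|^{-\beta}$ as $t\to\infty$, for some $d>0$ and $\beta\ge0$;*

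*(iii) $-\log|\varphi_Z(t)|\sim d|t|^\beta$ as $t\to\infty$, for some $d>0$ and $\beta>0$.*

Case (i) puts no further restriction on the error. It includes the kernel with $\varphi_K(t)=(1-t^2)_+^3$, which DG use in their simulations and which satisfies (W2) but not their Condition B. Case (ii) includes error free data, Laplace and gamma errors, and the class in Section 4.2 of DG. Case (iii) includes all supersmooth errors in the sense of Fan (1991).

### 3.3 Necessity of Condition S

**Proposition 2.** *Suppose that $f_X$ satisfies Condition A, that $K$ is a second order kernel satisfying Condition B, that $Z$ has a density, and that $nh_n^4\to\infty$. If Condition S fails, then there are $L$ and $g\to0$ satisfying Condition B, (C1), (C2) and (C4) for which $h_n^*/h_n$ does not tend to one in probability.*

In this setting, therefore, the bandwidth is consistent for every admissible pilot if and only if Condition S holds. It is known that the MISE can have several local minima (Marron and Wand, 1992). With contaminated data, two such minima can compete for arbitrarily large $n$.

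**Proposition 3.** *Let $X$ be standard normal. There are a continuous symmetric error density with $\varphi_Z(t)\asymp(1+t^2)^{-1}$, probability densities $K$ and $L$, a sequence $g\to0$ with $ng\to\infty$, and a constant $A_2$, with the following properties. Conditions A, B and C hold, with (C3) valid throughout $H_n$, but $h_n^*/h_n$ does not tend to one in probability.*

## A Appendix

Condition W is assumed in Sections A.1 and A.2. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $g$. We put

$$
\|u\|^2=\int(1+t^4)|u(t)|^2\,dt,\qquad \bar\varphi(t)=\varphi_L(gt)\varphi_X(t).
$$

Since $1-\varphi_K(s)=\int(1-\cos sx)K(x)\,dx$, (W2) gives

$$
|1-\varphi_K(s)|\le C\min(s^2,1),\qquad \lim_{s\to0}\frac{1-\varphi_K(s)}{s^2}=\frac{\mu_2(K)}2\ne0. \tag{A.1}
$$

### A.1 Preliminary lemmas

**Lemma A.1.** *For all $h>0$ and all $u,v$ of finite norm,*

$$
|M_u(h)-M_v(h)|\le C\,r_n(h)\,\|u-v\|\,(\|u-v\|+2\|v\|).
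$$

*Proof.* The term of (2.1) containing $\varphi_Z$ cancels, so that

$$
M_u(h)-M_v(h)=\frac1{2\pi}\int\Big[\{1-\varphi_K(ht)\}^2-n^{-1}\varphi_K^2(ht)\Big]\big(|u(t)|^2-|v(t)|^2\big)\,dt. \tag{A.2}
$$

By (A.1), the square bracket is at most $Cr_n(h)(1+t^4)$ in absolute value. Now use $\big||u|^2-|v|^2\big|\le|u-v|(|u-v|+2|v|)$ and the Cauchy–Schwarz inequality. □

**Lemma A.2.** $\mathrm E\|\widehat\varphi-\varphi_X\|^4\to0$.

*Proof.* We have $\|\bar\varphi-\varphi_X\|\to0$ by (W1) and dominated convergence. For the random part, write

$$
\|\widehat\varphi-\bar\varphi\|^2=\int m(t)\,|\widehat\varphi_{Y,n}(t)-\varphi_Y(t)|^2\,dt,\qquad m(t)=(1+t^4)\varphi_L^2(gt)|\varphi_Z(t)|^{-2}.
$$

Splitting the integral at $|t|=1$ shows that $\int m\le C+2g^{-5}I_4(L,g)$, which is $o(n)$ by (W3).

For fixed $t$, the difference $\widehat\varphi_{Y,n}(t)-\varphi_Y(t)$ is an average of $n$ independent centred variables of modulus at most 2. In the expansion of its fourth absolute moment, a term has mean zero unless its four indices are equal in pairs, and there are at most $3n^2$ such terms. The moment is thus at most $48/n^2$. By the Cauchy–Schwarz inequality,

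$$
\mathrm E\|\widehat\varphi-\bar\varphi\|^4\le\int m\cdot\int m\,\mathrm E|\widehat\varphi_{Y,n}-\varphi_Y|^4\le48\Big(\frac1n\int m\Big)^2\to0. \tag{A.3}
$$

□

**Lemma A.3.** $\mathrm{MISE}(h)\ge c\,r_n(h)$ *for all $h>0$ and $n\ge1$.*

*Proof.* By (A.1) and continuity, there is an $a>0$ such that $|\varphi_X(s)|\ge\frac12$, $|\varphi_K(s)|\ge\frac12$ and $|1-\varphi_K(s)|\ge cs^2$ for $0\le s\le a$. For $h\le1$, keep only the range $0\le t\le a$ in (2.1). This gives

$$
\mathrm{ISB}(h)\ge ch^4,\qquad V(h)\ge\frac1{8\pi}\int_0^a(1-|\varphi_X|^2).
$$

The last integral is positive because $X$ has a density. On $[1,\infty)$ the function $\mathrm{ISB}$ is continuous and positive, and it tends to $R(f_X)>0$ at infinity. It is therefore bounded away from zero there, while $r_n\le2$. □

### A.2 Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* Lemma A.1 gives

$$
D_n\le C\|\widehat\varphi-\varphi_X\|\big(\|\widehat\varphi-\varphi_X\|+2\|\varphi_X\|\big),
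$$

so $\mathrm ED_n^2\to0$ by Lemma A.2. By Lemma A.3,

$$
e_n:=\sup_{h>0}\left|\frac{\mathrm{MISE}^*(h)}{\mathrm{MISE}(h)}-1\right|\le D_n/c .
$$

The statements on the mean and the variance follow from Lemma A.3 and the bound $\mathrm E\{\mathrm{MISE}^*(h)-\mathrm{MISE}(h)\}^2\le r_n^2(h)\,\mathrm ED_n^2$. □

*Proof of Theorem 2.* The MISE is continuous in $h$. It tends to $\infty$ as $h\to0$, since $V(h)\ge R(K)/h-C$, and to $R(f_X)>0$ as $h\to\infty$. Its infimum tends to zero with $n$, because $\mathrm{ISB}(h)\le Ch^4$ and $V$ does not depend on $n$. Hence $h_n$ exists for large $n$, and $h_n\to0$ by Lemma A.3.

The first two ratios differ from one by at most $e_n$. The third is at least one, and it tends to one because

$$
(1-e_n)\mathrm{MISE}(h_n^*)\le\mathrm{MISE}^*(h_n^*)\le\mathrm{MISE}^*(h_n)\le(1+e_n)\mathrm{MISE}(h_n).\qquad\square
$$

*Proof of Theorem 3.* Since $\mathrm{MISE}^*(h_n^*)\le\mathrm{MISE}^*(h_n)$ and $h_n^*\le A_2h_n$,

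$$
\mathrm{MISE}(h_n^*)-\mathrm{MISE}(h_n)\le D_n\{r_n(h_n^*)+r_n(h_n)\}\le2A_2^4D_n(h_n^4+n^{-1}).
$$

Under Condition S it follows that, for large $n$,

$$
P(|h_n^*/h_n-1|\ge\varepsilon)\le P(2A_2^4D_n\ge\delta)\to0 .
$$

Under (3.1), the third limit in Theorem 2 gives $P(h_n^*\ne h_n)\to0$. □

### A.3 Proof of Proposition 1

By (A.1) and dominated convergence, $\mathrm{ISB}(h)\sim bh^4$ as $h\to0$, where $b=\mu_2^2(K)R(f_X'')/4>0$. Also $h_n\to0$, since the proof of this fact used only (W1) and (W2).

*Case (i).* The function $V$ is convex in $h^2$. For $h\in H_n$, put $\bar h^2=(h^2+h_n^2)/2$, so that $2V(\bar h)\le V(h)+V(h_n)$. Since $\mathrm{MISE}(\bar h)\ge\mathrm{MISE}(h_n)$, we have, uniformly on $H_n$,

$$
\mathrm{MISE}(h)-\mathrm{MISE}(h_n)\ge\mathrm{ISB}(h)+\mathrm{ISB}(h_n)-2\,\mathrm{ISB}(\bar h)=\tfrac b2(h^2-h_n^2)^2+o(h_n^4).
$$

It remains to show that $n^{-1}=O(h_n^4)$. A nonnegative convex function that eventually vanishes is nonincreasing, so $\varphi_K^2$ is nonincreasing in $|t|$. Comparing $h_n$ with $2h_n$, and using $|\varphi_Z|\le1$, we get

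$$
Cnh_n^4\ge n\,\mathrm{ISB}(2h_n)\ge V(h_n)-V(2h_n)\ge\frac{R(K)}{2h_n}-R(f_X)\to\infty .
$$

*Case (ii).* Substituting $s=ht$ in (2.1) gives

$$
V(h)=\frac1{2\pi h}\int\varphi_K^2(s)|\varphi_Z(s/h)|^{-2}\,ds+O(1). \tag{A.4}
$$

By dominated convergence, $V(h)\sim\kappa h^{-2\beta-1}$ as $h\to0$, for some $\kappa>0$. Put $a_n=n^{-1/(2\beta+5)}$ and $F(x)=bx^4+\kappa x^{-2\beta-1}$. Then $\mathrm{MISE}(h)\sim a_n^4F(h/a_n)$ as $h\to0$, uniformly in $n$.

The function $F$ is strictly convex and tends to infinity at $0$ and at $\infty$. Hence $h_n/a_n$ tends to its unique minimizer $x_0$, and uniformly on $H_n$,

$$
\mathrm{MISE}(h)-\mathrm{MISE}(h_n)=a_n^4\{F(x_0h/h_n)-F(x_0)+o(1)\}.
$$

As $na_n^4\to\infty$, Condition S follows.

*Case (iii).* Let $B$ be the largest point of the support of $\varphi_K$, and put $\kappa=2dB^\beta$. Then (A.4) gives $\log V(h)\sim\kappa h^{-\beta}$ as $h\to0$. For the lower bound, restrict the integral to $[B-\eta,B]$ and let $\eta$ decrease to zero.

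Put $a_n=(\kappa/\log n)^{1/\beta}$ and fix $\eta\in(0,1)$. Uniformly for $h\le(1-\eta)a_n$, the term $V(h)/n$ exceeds a positive power of $n$. At $h=(1+\eta)a_n$ it is smaller than a negative power of $n$, so that $\mathrm{MISE}(h)\sim b(1+\eta)^4a_n^4$ there. Finally, $\mathrm{MISE}(h)\ge\{b+o(1)\}h^4$ as $h\to0$.

Since $\eta$ is arbitrary, these three facts give $h_n\sim a_n$ and $\mathrm{MISE}(h_n)\sim ba_n^4$. As $na_n^4\to\infty$, the first and third facts then give Condition S, for $h\le(1-\varepsilon)h_n$ and $h\ge(1+\varepsilon)h_n$ respectively. □

### A.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Since Condition S fails and $nh_n^4\to\infty$, there are $\varepsilon>0$, a subsequence, and points $\tilde h_n\in H_n$ such that

$$
|\tilde h_n/h_n-1|\ge\varepsilon,\qquad \mathrm{MISE}(\tilde h_n)-\mathrm{MISE}(h_n)=\eta_nh_n^4,\qquad\eta_n\to0 .
$$

We work along this subsequence, and may assume that $\tilde h_n-h_n$ has constant sign. Let $L$ be any kernel satisfying Condition B for which $\mu_2(L)$ has that sign. For instance, take $\varphi_L$ smooth, even, compactly supported, and equal to $1-t^2$ or $1+t^2$ near zero.

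We use the lemma of Wiener (1932): if the Fourier transform of an integrable function has no zero on a compact interval, then its reciprocal agrees on that interval with the Fourier transform of an integrable function. It shows that $L^Z$ is integrable for each fixed $g$. Hence the left sides of (C1), (C2) and (C4), and also $\int m$, are finite for each fixed $g$. By a diagonal argument we can let $g\to0$ so slowly that these three conditions hold, $ng\to\infty$, and

$$
\eta_n+(nh_n^4)^{-1}+\Big(n^{-1}\int m\Big)^{1/2}=o(g^2).
$$

Lemma A.1 and (A.3) now give $\mathrm{MISE}^*(h)-M_{\bar\varphi}(h)=o_P(g^2h_n^4)$, uniformly on $H_n$. Condition A implies $\int t^6|\varphi_X(t)|^2dt<\infty$. So (A.2) and dominated convergence give, uniformly on $H_n$,

$$
\begin{aligned}
M_{\bar\varphi}(h)-\mathrm{MISE}(h)&=\frac1{2\pi}\int\{1-\varphi_K(ht)\}^2\{\varphi_L^2(gt)-1\}|\varphi_X(t)|^2\,dt+O(n^{-1})\\
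&=-b_1\mu_2(L)g^2h^4+o(g^2h_n^4),
\end{aligned}
$$

where $b_1=\mu_2^2(K)R(f_X''')/4>0$. Thus, uniformly over $h\in H_n$ with $|h/h_n-1|\le\varepsilon/2$,

$$
\mathrm{MISE}^*(h)-\mathrm{MISE}^*(\tilde h_n)\ge b_1\mu_2(L)g^2(\tilde h_n^4-h^4)+o_P(g^2h_n^4)\ge\{c+o_P(1)\}g^2h_n^4 .
$$

Hence $P(|h_n^*/h_n-1|\le\varepsilon/2)\to0$ along the subsequence. □

*Proof of Proposition 3.* We make $V$ oscillate in $\log h$, which forces $h_n$ to jump. Put $\omega=200$.

*The error.* Let $\chi$ be smooth, even and positive, with $\chi(0)=1$ and

$$
\chi(t)=t^{-2}\{1+\tfrac12\cos(\omega\log|t|)\}^{-1/2}\quad\text{for }|t|\ge1 .
$$

Both $\chi$ and $\chi''$ are integrable. The inverse Fourier transform of $\chi$ is therefore continuous, real, even, and bounded in modulus by a multiple of the Cauchy density. Hence, for small $\lambda>0$,

$$
\varphi_Z(t)=(1-\lambda)e^{-|t|}+\lambda\chi(t)
$$

is the characteristic function of a continuous symmetric density, and $\varphi_Z(t)\asymp(1+t^2)^{-1}$.

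*The kernels.* Let $L$ be the density proportional to $\{\sin(x/14)/(x/14)\}^{14}$, an example given in DG. Its Fourier transform is supported in $[-1,1]$. For $T>2$, put $K(x)=L(x)(1+\cos Tx)$. Then

$$
\varphi_K(s)=\varphi_L(s)+\tfrac12\varphi_L(s-T)+\tfrac12\varphi_L(s+T),
$$

and $K$ and $L$ are densities satisfying Condition B. Let $J(y)=\int_0^\infty s^{4+iy}\varphi_K^2(s)\,ds$. For fixed $y$ we have $J(y)\sim\frac14T^{4+iy}\int\varphi_L^2$ as $T\to\infty$. We can therefore fix $T$ so that $\rho=|J(\omega)|/\{2J(0)\}$ lies in $[\frac14,\frac12]$.

By (A.4) and dominated convergence, there are $\kappa>0$ and $\theta\in\mathbb R$ such that, as $h\to0$ and uniformly in $n$,

$$
\mathrm{MISE}(h)\sim bh^4+\kappa n^{-1}h^{-5}\{1+\rho\cos(\omega\log h+\theta)\}. \tag{A.5}
$$

It follows that $h_n\asymp n^{-1/9}$, and that both terms of (A.5) are of order $h_n^4$ at $h_n$. In particular $nh_n^4\to\infty$. Since $I_0(K,h)\asymp h^{-4}$, (C3) holds throughout $H_n$.

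*The jumps.* Put $x_n=\omega\log h_n+\theta$, and suppose that $\cos x_n\ge0$. Replace $h_n$ by the nearest smaller bandwidth at which the cosine equals $-1$. The first term of (A.5) decreases, and the second is multiplied by at most $\frac34e^{10\pi/\omega}<0.9$. For large $n$ this contradicts the minimality of $h_n$.

So $\cos x_n<0$ for all large $n$. Since $x_n\to-\infty$, we must have $x_{n-1}-x_n\ge\pi$, that is $h_{n-1}\ge e^{\pi/\omega}h_n$, for infinitely many $n$. The ratio $h_{n-1}/h_n$ is bounded, and we take $A_2$ larger than its bound. Showing the sample size as a subscript, we have

$$
\mathrm{MISE}_n(h_{n-1})\le\mathrm{MISE}_{n-1}(h_{n-1})\le\mathrm{MISE}_{n-1}(h_n)\le\frac n{n-1}\,\mathrm{MISE}_n(h_n).
$$

Hence $\mathrm{MISE}_n(h_{n-1})-\mathrm{MISE}_n(h_n)=O(h_n^4/n)$, and Condition S fails with $\tilde h_n=h_{n-1}>h_n$. Since $\mu_2(L)>0$, the proof of Proposition 2 applies with this $L$ and supplies the required $g$. □
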